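# Near-Tight Iteration Lower Bounds for Actor-Critic Algorithms with an Exact Critic in $N$-player General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations an actor-critic algorithm needs to find a stationary $\varepsilon$-Nash equilibrium of a discounted stochastic game with $N$ agents, $S$ states, $A$ actions per agent and discount factor $\beta$. The algorithm sees the game only through a critic. In each iteration the critic returns, as exact real numbers, the Bellman errors and value functions of all agents and the gradient of the Filar–Vrieze objective. The actor may use randomness and unlimited memory and computation.

Let $\Lambda=\log_2(SA^N)$ and $\varepsilon_0=10^{-8}\beta^2/N^2$. We prove that, for an absolute constant $C$, at least
$$\Lambda^{-C}A^{N-1}\min\{S,(\varepsilon_0/\varepsilon)^2\}$$
iterations are needed in the worst case whenever $S\ge\Lambda^C$ and $\varepsilon\le\varepsilon_0$. Since $(S+1)A^{N-1}$ iterations reveal the entire game, the bound is tight up to a power of $\Lambda$ for $\varepsilon\le\varepsilon_0/\sqrt S$. With two agents, two actions, fixed $\beta$ and $\varepsilon=\varepsilon_0/\sqrt S$, general-sum games thus need $\widetilde\Theta(S)$ iterations, while zero-sum games need $O(\log S)$. The bounds use no complexity-theoretic assumption.

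**Keywords:** General-sum discounted stochastic games, Nash equilibrium, actor-critic algorithms, oracle complexity, communication complexity.

## 1 Introduction

In a stochastic game (Shapley, 1953), several agents jointly control a Markov chain, and each maximizes its own discounted reward. With one agent, or two agents with opposed interests, the Bellman operator is a contraction. The number of sweeps needed for a given accuracy is then independent of the number of states. General-sum games have no such contraction, and algorithms for them usually search over values and policies together.

Prasad, Prashanth and Bhatnagar (2014), henceforth PPB, propose two such algorithms. Both are built on an $N$-player version of the non-linear program of Filar and Vrieze (1997). In OFF-SGSP, a critic computes all Bellman errors exactly and an actor turns them into a policy update. In ON-SGSP, these errors are estimated from samples.

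PPB compute the cost of one iteration and report about 21 iterations per state in a large experiment. They also point out that an analysis of the *number* of iterations is missing. We determine this number for the best possible actor, at high accuracy and up to factors polynomial in $N$, $\log A$ and $\log S$. In the worst case, no actor does substantially better than using the critic to reconstruct every transition probability.

Two features make the problem different from known query bounds. First, the critic is exact, and a single real answer can identify a game in any finite family. Second, the critic sweeps all states at once, so placing independent hard games at different states gains nothing. We proceed as follows.

**Step 1 (Exact queries):** A tiny Gaussian perturbation turns exact linear queries into a communication protocol.

**Step 2 (Search problem):** We choose a fixed-point problem whose communication complexity is nearly its input size.

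**Step 3 (Circuits):** We build logic gates from states.

**Step 4 (Memory):** We turn the transition kernel into a read-only memory. An address consists of a state, a joint action and a pattern of continuation values. The capacity is nearly $S^2A^N$ bits.

**Step 5 (The hard game):** We wire these parts so that every approximate equilibrium solves the search problem.

**Step 6 (Policy evaluation):** Exact value functions are non-linear in the kernel. We show that in our games they reduce to few linear queries.

**Map of the paper.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines the exact critic. Section 5 states the results, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

**Payoff queries.** Babichenko (2016) and Rubinstein (2016) prove $2^{\Omega(N)}$ lower bounds for approximate equilibria of single-state games. Song, Mei and Bai (2022) apply such bounds to Markov games. The queries there are pure action profiles, or mixed profiles answered up to an additive error. These results do not cover exact expected payoffs, and they contain no factor depending on the number of states.

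**Exact first-order queries.** Hadiji et al. (2023) show that one exact gradient query solves a matrix game whose entries lie in a known countable set. Finite families of hard instances therefore prove nothing in our model. Kornowski and Shamir (2024) obtain an $\widetilde\Omega(\varepsilon^{-2/3})$ bound for deterministic algorithms in large zero-sum matrix games. Bernasconi et al. (2026) obtain an exponential bound for nonconvex-nonconcave min-max problems, where the objective is a general smooth function. We know of no earlier exact-query bound for approximate equilibria of finite games that is exponential in $N$, or nearly linear in $S$ at a fixed discount factor.

**Communication.** Babichenko and Rubinstein (2017) and Göös and Rubinstein (2018) bound the communication needed in single-state games. We follow their plan of lifting End-of-Line to a communication problem and embedding it in a fixed-point problem.

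**Computation and dynamics.** Stationary equilibria are PPAD-hard to approximate (Daskalakis, Golowich and Zhang, 2023; Jin, Muthukumar and Sidford, 2023). This does not limit the number of critic calls made by an actor with unlimited computation. The impossibility theorems of Hart and Mas-Colell (2003) and Milionis et al. (2022) concern deterministic dynamics without memory.

**Borrowed techniques.** Hiding rounding errors with noise appears in Do Ba et al. (2010), for non-adaptive sketches. Gaussian conditioning is standard for adaptive matrix-vector queries; see Simchowitz, El Alaoui and Recht (2018). Lemma 3 is folklore. Lemma 4 is a version of the construction of Hirsch, Papadimitriou and Vavasis (1989), as developed by Rubinstein (2016). Our gates follow the two PPAD-hardness papers above, and Lemma 6 follows the Pure-Circuit argument of Deligkas et al. (2022). The new ingredients are Steps 4 and 6, and the use of Step 1 for equilibria.

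## 3 Formal Definitions

A game has $N\ge2$ agents and $S$ states, and each agent has actions $[A]=\{1,\dots,A\}$ with $A\ge2$. In state $x$, the joint action $a\in[A]^N$ gives agent $i$ the reward $r^i(x,a)\in[-1,1]$ and leads to state $y$ with probability $p(y|x,a)$. The discount factor is $\beta\in(0,1)$.

We consider games with $p(y|x,a)\ge1/(2S)$ throughout. In particular, every policy induces an irreducible chain, as PPB assume.

**Notation.** A stationary policy $\pi$ assigns a distribution $\pi^i(x,\cdot)$ to each agent and state, and the agents randomize independently. It induces a transition matrix $P_\pi$, reward vectors $r^i_\pi$ and values $v^i_\pi=(I-\beta P_\pi)^{-1}r^i_\pi$. We put
$$\Lambda=\log_2(SA^N),\qquad \varepsilon_0=10^{-8}\beta^2/N^2 .$$

**Definition 1 ($\varepsilon$-Nash).** A policy $\pi$ is $\varepsilon$-Nash if $v^i_{(\tilde\pi^i,\pi^{-i})}(x)\le v^i_\pi(x)+\varepsilon$ for all $i$, $x$ and $\tilde\pi^i$.

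For any table $v=(v^1,\dots,v^N)$, the Bellman errors are
$$g^j_{x,a^i}(v,\pi)=\mathbb E_{a^{-i}\sim\pi^{-i}(x)}\Big[r^j(x,a)+\beta\sum_y p(y|x,a)v^j(y)\Big]-v^j(x).$$
The program studied by PPB minimizes
$$f(v,\pi)=-\sum_{i,x,a^i}\pi^i(x,a^i)\,g^i_{x,a^i}(v,\pi)\quad\text{subject to}\quad g^i_{x,a^i}(v,\pi)\le0 .$$
At a feasible point, $v^i$ dominates the best-response value of agent $i$, and $v^i-v^i_\pi\le f/(1-\beta)$. Our lower bounds therefore also apply to finding a feasible point with $f\le(1-\beta)\varepsilon$.

We use just one property of approximate equilibria. Write $Q^i(x,a^i)=g^i_{x,a^i}(v_\pi,\pi)+v^i_\pi(x)$.

**Lemma 1.** Let $\pi$ be $\varepsilon$-Nash. If some action exceeds every action in a set $B$ by at least $\Delta>0$ in $Q^i(x,\cdot)$, then $\pi^i(x,B)\le\varepsilon/\Delta$.

*Proof.* Let $e=\max_{a^i}Q^i(x,a^i)-v^i_\pi(x)$, so that $e\ge\Delta\,\pi^i(x,B)$. Obtain $\pi'$ by switching agent $i$ to a maximizing action at $x$ only. Then $v^i_{\pi'}-v^i_\pi=e\,(I-\beta P_{\pi'})^{-1}\mathbf 1_x$. The entry at $x$ is at least $e$, so $e\le\varepsilon$. ∎

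## 4 The Exact Critic

**Basic idea.** OFF-SGSP uses the model only to compute Bellman errors and $\partial f/\partial\pi^i(x,a^i)=-\sum_j g^j_{x,a^i}$. For given $(v,\pi)$, these numbers are affine in $(r,p)$. We allow arbitrary measurements of this kind, together with a critic that has fully converged.

**Definition 2 (Queries).** An algorithm knows $N,S,A,\beta$ and $\varepsilon$. It may make two kinds of queries, both answered exactly.

1. A *linear query* costs $1$. It returns any chosen linear functional of the array $(r,p)$.
2. An *evaluation query* costs $S$. For any chosen $\pi$ and $b\in\mathbb R^S$, it returns $(I-\beta P_\pi)^{-1}b$ and $b^\top(I-\beta P_\pi)^{-1}$.

The queries and the output may be arbitrary measurable functions of earlier answers and random coins. The algorithm *solves* the problem if, on every game, its output is $\varepsilon$-Nash with probability at least $3/4$. Costs are worst-case.

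**Definition 3 (Iteration).** An iteration is a sequence of queries of total cost at most $3N^2SA$.

One iteration suffices to obtain all of the following.

| Quantity | Cost |
|---|---|
| All Bellman errors at $(v,\pi)$, hence $f$ and $\nabla_\pi f$ | $N^2SA$ |
| $\nabla_v f$, which is determined by $P_\pi^\top\mathbf 1$ | $S$ |
| The exact values $v^1_\pi,\dots,v^N_\pi$ | $2NS$ |
| All Bellman errors at $(v_\pi,\pi)$ | $N^2SA$ |
| Discounted visitation frequencies from a chosen initial distribution | $S$ |

The model thus includes OFF-SGSP with any descent direction and step sizes, every first-order method on $f$, and exact policy gradient.

## 5 Main Results

**Theorem 1 (Lower bound).** There is an absolute constant $C$ with the following property. Let $N,A\ge2$, $\beta\in(0,1)$, $S\ge\Lambda^C$ and $0<\varepsilon\le\varepsilon_0$. Every algorithm that solves the problem has cost at least
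$$\Lambda^{-C}\,SA^N\min\{S,(\varepsilon_0/\varepsilon)^2\},$$
and needs at least
$$\Lambda^{-C}\,A^{N-1}\min\{S,(\varepsilon_0/\varepsilon)^2\}$$
iterations. This holds even if the rewards are known in advance.

The condition on $S$ holds once $S$ exceeds a fixed polynomial in $N\log A$. The following elementary upper bounds put the theorem in context.

**Proposition 1 (Upper bounds).** Using Bellman errors alone:

1. $(S+1)A^{N-1}$ iterations determine the game, and hence an exact equilibrium.
2. In a two-player zero-sum game, $A(k+1)$ iterations give a $2\beta^k/(1-\beta)$-Nash policy.

*Proof.* For (1), let agents $2,\dots,N$ play a fixed pure profile $a^{-1}$ in every state. The Bellman errors at $v=0$ give all rewards $r^j(x,a^1,a^{-1})$. Those at $v^1=\mathbf 1_y$ then give $p(y|x,a^1,a^{-1})$. Repeat for every $y$ and $a^{-1}$. An equilibrium exists by Fink (1964).

For (2), $A$ iterations give all the stage matrices for a value vector $v$, and hence its image $\mathcal Tv$ under Shapley's operator. For $v=\mathcal T^k0$ we have $\|\mathcal Tv-v\|_\infty\le\beta^k$. Play the minimax strategies of the stage matrices of $v$. The best-response operator against either strategy is a $\beta$-contraction that maps $v$ to $\mathcal Tv$. Both best-response values, measured in the payoff of agent 1, are therefore within $\beta^k/(1-\beta)$ of $v$. ∎

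Hence, for $S\ge\Lambda^C$ and $\varepsilon\le\varepsilon_0/\sqrt S$, the optimal number of iterations is $SA^{N-1}$ up to a power of $\Lambda$. For $N=A=2$, fixed $\beta$ and $\varepsilon=\varepsilon_0/\sqrt S$, it is $\widetilde\Theta(S)$, compared with $O(\log S)$ in zero-sum games.

Theorem 1 needs several states and an accuracy that shrinks with $N$. Step 1 of its proof, combined with known communication bounds, gives a complement with neither restriction.

**Theorem 2 (One state).** There is an absolute constant $\varepsilon_1>0$ such that solving single-state games to accuracy $\varepsilon_1$ needs $2^{\Omega(N)}$ iterations when $A=2$, and $A^{1-o(1)}$ iterations when $N=2$.

A few remarks are in order. The first two assume the hypotheses of Theorem 1.

**Remark 1 (Newton steps and samples).** The Hessian of $f$ costs $O(N^2SA(S+A))$ linear queries. For $\varepsilon\le\varepsilon_0/\sqrt S$, second-order methods therefore need $\Lambda^{-O(1)}SA^{N-1}/(S+A)$ steps. A sampled transition and its rewards can be simulated by binary search with $N+\lceil\log_2S\rceil$ linear queries. So the cost bound also applies to online algorithms such as ON-SGSP.

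**Remark 2 (One initial state).** Suppose that $\pi$ is only required to be $\varepsilon'$-Nash from one initial state. Every entry of $(I-\beta P_{\pi'})^{-1}$ is at least $\beta/(2S)$. Hence Lemma 1, and with it Theorem 1, applies with $\varepsilon=2S\varepsilon'/\beta$.

**Remark 3 (The SGSP direction).** Our bounds do not use the convergence theorem of PPB, whose argument fails on the following example. Take one state, and let the action of agent 2 be irrelevant. Let the two actions of agent 1 give reward pairs $(1,-1)$ and $(0,1)$, and let $q\in(0,1)$ be the probability of the second.

At $v=v_\pi$, the derivatives of $f$ for these actions are $q$ and $-(1-q)$, and both Bellman errors of agent 1 are nonzero. The limiting ODE of PPB therefore drives $q$ to $1$, although the second action is strictly dominated. The cause is that $\partial f/\partial\pi^i$ sums the Bellman errors of all agents. Theorem 1 applies to any repaired actor.

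## 6 Proof of the Lower Bounds

### Step 1: From exact queries to communication

**Lemma 2.** Let the coordinates of an input $\bar\theta\in[-1,1]^D$ be divided among $k$ parties, and let $0<\zeta\le1$. Suppose an algorithm makes at most $T$ exact linear queries to a vector $\theta$. Suppose that, whenever $\|\theta-\bar\theta\|_\infty\le\zeta$, its output is valid for $\bar\theta$ with probability at least $3/4$. Then a public-coin protocol finds a valid output with probability at least $2/3$, using $O(kT\log(2kD/\zeta))$ bits.

*Proof.* Extend the algorithm arbitrarily to all answer sequences, stopping it after $T$ queries. Run it on $\theta=\bar\theta+\sigma Z$, where $Z$ is a standard Gaussian vector and $\sigma=\zeta/(10\sqrt D)$. By Markov's inequality, $\|\sigma Z\|_2>\zeta$ has probability at most $0.01$. The run therefore succeeds with probability at least $0.74$.

By Gram–Schmidt, skipping queries in the span of earlier ones, we may assume that the query vectors $w_1,w_2,\dots$ are orthonormal and that $T\le D$. Condition on the coins and the first $t-1$ answers. By induction, the component of $Z$ orthogonal to $w_1,\dots,w_{t-1}$ is a standard Gaussian on that subspace. Thus answer $t$ has conditional law $\mathcal N(\langle w_t,\bar\theta\rangle,\sigma^2)$.

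The parties simulate this run with public coins. At step $t$, each announces its share of $\langle w_t,\bar\theta\rangle$ to within $\sigma/(100kT)$. A share has magnitude at most $\sqrt D$, so this takes $O(\log(2kD/\zeta))$ bits. They give the algorithm the sum of the announcements plus a fresh public $\mathcal N(0,\sigma^2)$ variable.

Given the same history, the true and simulated answers are Gaussians of variance $\sigma^2$ whose means differ by at most $\sigma/(100T)$. Their total variation distance is at most $1/(100T)$. The two complete runs are therefore within $0.01$ in total variation. ∎

### Step 2: A hard search problem

An End-of-Line instance $z$ gives pointers $\operatorname{succ}(u),\operatorname{pred}(u)\in\{0,1\}^m$ for each $u\in\{0,1\}^m$. It has $n=2m2^m$ bits. There is an edge $u\to w$ if $u\ne w$, $w\ne0$, $\operatorname{succ}(u)=w$ and $\operatorname{pred}(w)=u$. A *solution* is a nonzero vertex of degree one, or the vertex $0$ if it is isolated.

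**Lemma 3.** For $m\ge3$, a randomized decision tree of depth less than $2^m/8$ finds a solution with probability at most $1/6$ on some instance.

*Proof.* Take a uniformly random Hamiltonian path starting at $0$, and set the two unused pointers to $0$. The only solution is the last vertex. Let each query reveal both pointers of a vertex, and count the output as one more query.

After $s$ queries that miss the last vertex, the revealed edges split the vertices into at least $2^m-2s$ fragments. The fragments not containing $0$ occur in uniformly random order. The next query therefore hits the last vertex with probability at most $1/(2^m-2s-1)$. Summing over $s<2^m/8$ gives at most $1/6$. ∎

We use the following consequence of the randomized lifting theorem for the inner-product gadget. It is the only outside result needed for Theorem 1.

**Theorem 3 (Chattopadhyay et al., 2021).** There are absolute constants $c_0,c_1$ such that the following holds for all large $n$, with $b=\lceil c_0\log n\rceil$. Alice and Bob hold $X,Y\in(\{0,1\}^b)^n$, which define $z_k=\langle X_k,Y_k\rangle \bmod 2$. Suppose a public-coin protocol solves a search problem on $z$ with $q$ bits and error at most $1/3$. Then a randomized decision tree solves it with depth at most $c_1(q+1)$ and error at most $2/5$.

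By Lemma 3, this two-party version of End-of-Line needs $\Omega(2^m)$ bits. Next we express End-of-Line as a discrete fixed-point problem.

**Lemma 4.** Let $d=2m+3$. There are an integer $M=O(d^2)$ and a Boolean circuit of size $m^{O(1)}$, with oracle gates for the bits of $z$, that computes a labeling $\lambda:\{0,\dots,M\}^d\to\{0,1\}^d$ with these properties.

1. $\lambda_j(k)=1$ if $k_j=0$, and $\lambda_j(k)=0$ if $k_j=M$.
2. Suppose a set of grid points has $\ell_\infty$-diameter at most $1$, and every $\lambda_j$ takes both values on it. Then any of its points determines a solution, by a rule independent of $z$.

*Proof.* **The curve.** Write points of $[-1,2]^d$ as $\xi=(\alpha,\alpha',c,c',t)$, with $\alpha,\alpha'\in\mathbb R^m$. Draw a segment from $o=(0,0,0,0,2)$ to the origin. For each edge $u\to w$, draw in the plane $t=0$ the path
$$(u,u,0,0)\to(u,u,1,0)\to(u,w,1,0)\to(u,w,1,1)\to(w,w,1,1)\to(w,w,0,1)\to(w,w,0,0).$$
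All segments have length at least $1$, and consecutive ones are orthogonal. Any two non-consecutive segments differ by $1$ in a coordinate that is constant on both. This uses $u\ne w$, $w\neq 0$, and that in-degrees and out-degrees are at most one.

Round each corner by a quarter circle of radius $1/4$, and call the resulting union of oriented curves $\Gamma$. Its endpoints other than $o$ are exactly the points $(u,u,0,0,0)$ with $u$ a solution.

Two points of $\Gamma$ at distance less than $1/2$ lie on one straight part, or on one planar piece formed by an arc and its two adjoining straight parts. Hence every $\xi$ within $1/8$ of $\Gamma$ has a unique nearest point. Let $\nu$ be the vector from $\xi$ to this point and $\tau$ the unit tangent there. Both are locally $O(1)$-Lipschitz in $\xi$.

**The field.** Put $\rho=\operatorname{dist}(\xi,\Gamma)$, $h=1/30$ and $\eta=\min\{1,2-t\}$. For $\rho\ge3h$, let $F(\xi)=o-\xi$. For $\rho\le3h$, interpolate linearly in $\rho$ between the vectors
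$$\tau,\qquad \nu,\qquad (1-\eta)\nu-\eta\tau,\qquad o-\xi,$$
placed at $\rho=0,h,2h,3h$ respectively. Then $F$ is $O(\sqrt d)$-Lipschitz.

The field points weakly inward on the boundary of the cube. This is clear where $F=o-\xi$. The remaining boundary points lie only on the face $t=2$, where none of the four vectors has a positive $t$-component.

Suppose $\xi$ is farther than $3h$ from every endpoint other than $o$. Then $\nu\perp\tau$ whenever $\rho\le3h$, and $\|F(\xi)\|_2=\Omega(d^{-1/2})$ by the following cases. In each, $s\in[0,1]$ is the interpolation parameter.

- If $\rho\le h$, then $\|F\|\ge\max\{1-s,s^2h\}\ge h/4$.
- If $h\le\rho\le2h$, then $F$ is a convex combination of $\nu$ and $-\tau$, so $\|F\|\ge h/2$.
- If $2h\le\rho\le3h$ and $t\ge1$, then $o-\xi=\nu-\eta\tau$. Thus $F=(1-(1-s)\eta)\nu-\eta\tau$ and $\|F\|\ge h/2$.
- If $2h\le\rho\le3h$ and $t\le1$, then $F=-(1-s)\tau+s(o-\xi)$. Its $t$-component is at least $s$, since $t$ never increases along $\Gamma$. Its norm is also at least $1-s-3s\sqrt d$. So $\|F\|\ge1/(2+3\sqrt d)$.
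- If $\rho\ge3h$, then $\|F\|\ge3h$, since $o\in\Gamma$.

**The labels.** Identify a grid point $k$ with $\xi=-\mathbf 1+3k/M$. Use property 1 to define $\lambda_j$ when $k_j\in\{0,M\}$. Otherwise compute $F_j(\xi)$ to within $1/M$, and set $\lambda_j=1$ exactly when the result is positive. In all cases, label $1$ implies $F_j\ge-1/M$ and label $0$ implies $F_j\le1/M$.

On a set as in property 2, the Lipschitz bound gives $\|F\|_2=O(d^{3/2}/M)$. Take $M$ to be a large multiple of $d^2$. Then every point of the set is within $3h$ of an endpoint other than $o$, and rounding $\alpha$ to $\{0,1\}^m$ gives a solution.

Finally, a segment at distance less than $1/2$ from $\xi$ is the initial segment, or belongs to the edge leaving the rounding of $\alpha$, or to the edge entering the rounding of $\alpha'$. So the labels can be computed from four pointers with $m^{O(1)}$ bit operations. ∎

### Step 3: Circuits inside a game

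We describe a base kernel $p_0$ and set $p=\frac12p_0+\frac1{2S}$. Let $u^i$ be the value of $\pi$ under $p_0$ with discount factor $\gamma=\beta/2$. Substitution in the Bellman equation shows that $v^i_\pi-u^i$ is constant across states. Differences of $Q^i(x,\cdot)$ may therefore be computed from $p_0$, $\gamma$ and $u^i$.

The base game has an absorbing sink with zero rewards. All unspecified probability goes to the sink, and all unspecified rewards are zero. Every transition will send probability at least $1/2$ to the sink, so $|u^i|\le2$.

Let $L$ be a power of two, to be chosen later, and put
$$\kappa=10^{-3},\qquad \mu=\frac{10^{-3}}N,\qquad \delta=\frac1{100\sqrt L},\qquad \zeta=\frac{\mu\delta}L .$$
In Steps 3–5, $\pi$ is an $\varepsilon$-Nash policy of the finished game, where
$$\varepsilon\le\varepsilon_0/\sqrt L. \tag{1}$$

**Nodes.** A *node* $k$ is a state owned by agent 1 or agent 2. Only the owner's action matters there. Its first action is called *on* and all others *off*. Let $s_k$ be the probability of on under $\pi$.

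The node has at most two inputs $j$, which are owned by the other of the two agents. It also has an affine form $\ell_k=w_0+\sum_jw_js_j$, with $w_j=\pm1$ and $|w_0|\le2$.

- On pays $\gamma\kappa w_0$ to the owner and $1$ to every other agent. It leads with probability $\kappa$ to each input having $w_j=1$.
- Off pays nothing. It leads with probability $\kappa$ to each input having $w_j=-1$.

For each agent $i$ other than the owner,
$$|u^i(k)-s_k|\le2\kappa. \tag{2}$$
The owner's advantage of on over off is therefore within $4\gamma\kappa^2$ of $\gamma\kappa\ell_k$. By (1), $20\varepsilon/(\gamma\kappa)\le\delta$. Lemma 1 now gives
$$\ell_k\ge\tfrac1{10}\ \Rightarrow\ s_k\ge1-\delta,\qquad \ell_k\le-\tfrac1{10}\ \Rightarrow\ s_k\le\delta. \tag{3}$$

**Gates.** Call a node *pure*, with bit $b\in\{0,1\}$, if $|s_k-b|\le\delta$. By (3), the forms
$$\pm1,\qquad s-\tfrac12,\qquad \tfrac12-s,\qquad s+s'-\tfrac32,\qquad s+s'-\tfrac12$$
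compute constants, COPY, NOT, AND and OR on pure inputs. We insert COPY nodes wherever the ownership rule requires them. Two further properties follow from (3).

**(G1)** An AND with one pure input $0$ is pure $0$, and an OR with one pure input $1$ is pure $1$. Hence, if a monotone circuit has the same value for all Boolean settings of its impure inputs, its output is pure with that value.

**(G2)** Let two nodes read the same input, with forms $s-\frac13$ and $s-\frac23$. At least one of them is pure, and both copy a pure input. A binary tree of such pairs produces any number of *replicas* of a node. At most one replica is impure, and all replicas of a pure node carry its bit.

### Step 4: The transition kernel as a memory

We store a table $W:[R]\times[A]^N\times[L]\to\{-1,1\}$, identifying $1$ with the bit $1$ and $-1$ with the bit $0$. A *memory* has $O(\Lambda)$ address nodes, which encode a triple $(j^*,a^*,l^*)$.

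Fix a binary linear code $\operatorname{enc}$ for $[A]$ of length $J=6\lceil\log_2A\rceil$ and distance at least $J/4$. A random linear map has this property with positive probability, by Hoeffding's inequality. Let $H$ be the $L\times L$ Walsh–Hadamard matrix, with entries $\pm1$. Define
$$\omega_h(j,a)=L^{-3/2}\sum_{l}H_{hl}W(j,a,l).$$
Since $H^\top H=LI$, we have $\|\omega(j,a)\|_2=L^{-1/2}$, and
$$\sum_h|\omega_h(j,a)|\le1,\qquad \sum_hH_{hl}\,\omega_h(j,a)=\frac{W(j,a,l)}{\sqrt L}. \tag{4}$$

The memory has four parts.

**Prompts.** For each agent $i$, position $c\in[J]$ and bit $b$, a circuit on the address nodes tests whether $\operatorname{enc}(a^{*i})_c=b$. Its output is a node $e(i,c,b)$ not owned by $i$.

**Columns.** For each $h\in[L]$ and sign $\sigma'$, a circuit on the address nodes tests whether $H_{hl^*}=\sigma'$. Its output passes through a chain of $D_0$ COPY nodes, where $D_0$ is the least integer with $4\kappa^{D_0}\le\delta$. The last node, $y(h,\sigma')$, is owned by agent 1.

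**Rows.** For each $j\in[R]$ and sign $\sigma$ there is a state $x(j,\sigma)$ at which all agents act. Under the joint action $a$, it leads to each prompt $e(i,c,\operatorname{enc}(a^i)_c)$ with probability $1/(4NJ)$. It leads to the column $y(h,\sigma')$ with a probability $\theta(j,\sigma,a,h,\sigma')$, whose nominal value is
$$\bar\theta(j,\sigma,a,h,\sigma')=\mu\Big(\max\{\sigma\sigma'\omega_h(j,a),0\}+\frac1L\Big).$$
We call $\theta$ *admissible* if $\|\theta-\bar\theta\|_\infty\le\zeta$. Admissible probabilities are positive, and by (4) they sum to at most $4\mu$ for each row and joint action.

**Readers.** For each $j\in[R]$ there is a state owned by agent 2. On pays $1$ to every other agent and leads to $x(j,+)$ with probability $\kappa$. Off leads to $x(j,-)$ with probability $\kappa$. This state satisfies (2), so it can be the input of a COPY node. A Boolean multiplexer outputs the copy of reader $j^*$.

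For $R,L\le S$, the memory has $(R+L)\Lambda^{O(1)}$ states. Only $\bar\theta$ depends on $W$.

**Lemma 5.** Suppose $\theta$ is admissible and the address nodes are pure and encode $(j^*,a^*,l^*)$. Then the output is pure and equals $W(j^*,a^*,l^*)$.

*Proof.* By (3), all prompts and all nodes of the column chains are pure and correct.

*The agents play $a^*$ at every row.* Fix an agent $i$ and the actions of the others, and compare $a^{*i}$ with another action. Their codewords differ in at least $J/4$ positions. At each such position, (2) shows that the prompt reached by $a^{*i}$ is better for agent $i$ by at least $1-2\delta-4\kappa\ge3/4$. The columns change the comparison by at most $16\gamma\mu$. So $a^{*i}$ is better by at least
$$\frac{3\gamma}{64N}-16\gamma\mu\ \ge\ \frac{\gamma}{40N}.$$
By Lemma 1, agent $i$ deviates from $a^{*i}$ with probability at most $40N\varepsilon/\gamma$.

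Let $q(x)=\gamma\sum_yp_0(y|x,a^*)u^2(y)$ be the payoff of agent 2 at a row $x$ under $a^*$. Each deviating agent changes the prompt part of this payoff by at most $\gamma/N$. Any deviation changes the column part by at most $16\gamma\mu$. Hence
$$|u^2(x)-q(x)|\le\frac{40N^2\varepsilon}{\gamma}\Big(\frac\gamma N+16\gamma\mu\Big)\le41N\varepsilon. \tag{5}$$

*The columns have nearly identical scales.* Estimate (2) is too coarse for a signal of size $L^{-1/2}$, which is why we use the chains. Number a chain $y_0=y(h,\sigma'),y_1,\dots,y_{D_0}$, so that $y_t$ copies $y_{t+1}$. Then
$$u^2(y_t)=s_{y_t}\big(\varrho_t+\gamma\kappa\,u^2(y_{t+1})\big),$$
where $\varrho_t=1$ for even $t$ and $\varrho_t=-\gamma\kappa/2$ for odd $t$.

Put $\phi_t=\sum_{k\ge0}(\gamma\kappa)^k\varrho_{t+k}$ and $\phi=\phi_0\ge0.99$. If the chain carries $0$, then $|u^2(y_0)|\le2\delta$. If it carries $1$, the errors $E_t=|u^2(y_t)-\phi_t|$ satisfy $E_t\le2\delta+\kappa E_{t+1}$ and $E_{D_0}\le4$. In both cases,
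$$\big|u^2(y(h,\sigma'))-\phi\,\mathbf 1\{H_{hl^*}=\sigma'\}\big|\le4\delta. \tag{6}$$

*The readers recover the table.* In $q(x(j,+))-q(x(j,-))$ the prompt terms cancel exactly. The nominal probabilities of reaching $y(h,\sigma')$ differ by $\mu\sigma'\omega_h(j,a^*)$. By (4) and (6), their contribution is within $8\gamma\mu\delta$ of $\gamma\mu\phi\,W(j,a^*,l^*)/\sqrt L$. Replacing $\bar\theta$ by $\theta$ adds an error of at most $8\gamma L\zeta=8\gamma\mu\delta$. Using (5) and (1),
$$W(j,a^*,l^*)\big[u^2(x(j,+))-u^2(x(j,-))\big]\ \ge\ \frac{0.83\,\gamma\mu}{\sqrt L}-82N\varepsilon\ \ge\ \frac{\gamma\mu}{2\sqrt L}.$$

At reader $j$, the advantage of on is $\gamma\kappa$ times the bracket. By Lemma 1 and (1), the reader makes the wrong choice with probability at most $2\sqrt L\,\varepsilon/(\gamma^2\kappa\mu)\le1/10$. By (3), its copy is pure and correct. So is the output of the multiplexer. ∎

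### Step 5: The hard game

Let $X,Y$ be the inputs in Theorem 3, and suppose $nb\le RA^NL$. Store each of them, padded, in its own table.

In the circuit of Lemma 4, replace each oracle gate by $b$ memories holding $X$, $b$ memories holding $Y$, circuits computing their addresses, and an inner-product circuit. By Lemma 5, the resulting *evaluator* computes $\lambda$ whenever its inputs are pure.

Put $B=dM$ and $K=(M+1)(B+1)$. The game is wired as follows.

1. There are $B$ *position nodes* $\chi_{j,t}$, for $j\in[d]$ and $t\in[M]$. Each has $K$ replicas, as in (G2).
2. There are $K$ evaluators. Evaluator $k$ computes $\lambda$ at the grid point whose coordinate $j$ counts the ones among the $k$-th replicas of $\chi_{j,1},\dots,\chi_{j,M}$.
3. The node $\chi_{j,t}$ is the output of a monotone circuit, such as a sorting network, that tests whether at least $t(B+1)$ evaluators report $\lambda_j=1$.

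**Lemma 6.** If all memories are admissible, then $\pi$ determines a solution of $z$, by a rule independent of $X$ and $Y$.

*Proof.* Call an evaluator *good* if all its input replicas are pure. By (G2), at most $B$ evaluators are not good. Let $n_j$ be the number of good evaluators reporting $\lambda_j=1$.

By (G1), $\chi_{j,t}$ is pure $1$ if $n_j\ge t(B+1)$, and pure $0$ if $n_j+B<t(B+1)$. For each $j$, this leaves at most one impure position node. The grid points of the good evaluators therefore have $\ell_\infty$-diameter at most $1$.

Suppose all good evaluators report $\lambda_j=0$. Then every $\chi_{j,t}$ is pure $0$, so their grid points have coordinate $j$ equal to $0$. This contradicts property 1 of Lemma 4. If they all report $1$, then $n_j\ge K-B\ge M(B+1)$. Their coordinate $j$ is then $M$, which is again a contradiction.

Thus every $\lambda_j$ takes both values, and property 2 applies. A good evaluator and its grid point can be read from $\pi$ alone. ∎

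### Step 6: Removing evaluation queries

Let $\mathcal Z$ be the set of address nodes of all memories.

**Lemma 7.** On the games above, an evaluation query can be answered exactly with $2(|\mathcal Z|+2)S$ linear queries.

*Proof.* Let $\mathcal X$ be the set of rows, and let $\mathcal Y$ consist of the columns and the sink. Write the base transition matrix of the queried policy as $P'+U$, where $U$ is its block from $\mathcal X$ to $\mathcal Y$, extended by zeros. The matrix $P'$ is known.

Transitions lead from a node only to its inputs or the sink. So every $P'$-path from $\mathcal Y$ to $\mathcal X$ passes through $\mathcal Z$. Splitting paths at their first visit to $\mathcal Z$ shows that the $(\mathcal Y,\mathcal X)$ block of $(I-\gamma P')^{-1}$ has rank at most $|\mathcal Z|$. The known matrix
$$G=\big(I-\gamma P'-\gamma\mathbf 1\mathbf 1^\top/S\big)^{-1}$$
differs from this inverse by a matrix of rank one. Hence $G_{\mathcal Y\mathcal X}$ has rank at most $|\mathcal Z|+1$.

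The equation $(I-\beta P_\pi)v=b$ is equivalent to $v=Gb+\gamma GUv$. It follows that $v_{\mathcal Y}$ lies in the known space $E$ spanned by $(Gb)_{\mathcal Y}$ and the columns of $G_{\mathcal Y\mathcal X}$. This space has dimension at most $|\mathcal Z|+2$.

Applying $U$ to a basis of $E$ takes at most $(|\mathcal Z|+2)S$ linear queries. After that, $v$ is the unique solution with $v_{\mathcal Y}\in E$ of a known linear system. Transposing the argument gives $b^\top(I-\beta P_\pi)^{-1}$. ∎

### Proof of Theorem 1

**Parameters.** Suppose $L\le R\le S$ and $nb\le RA^NL$. Then $m\le2\Lambda$, so there are $\Lambda^{O(1)}$ memories and $|\mathcal Z|\le\Lambda^{O(1)}$. The game has at most $R\Lambda^{C_1}$ states, for an absolute constant $C_1$.

Choose $R=\lfloor S/\Lambda^{C_1}\rfloor$, and add idle states to reach exactly $S$. Let $L$ be the largest power of two not exceeding $\min\{R,(\varepsilon_0/\varepsilon)^2\}$, so that (1) holds. Let $m$ be the largest integer with $nb\le RA^NL$. Since $nb=O(m^22^m)$,
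$$2^m\ge\Lambda^{-O(1)}\,SA^N\min\{S,(\varepsilon_0/\varepsilon)^2\}. \tag{7}$$
For large $C$, the assumption $S\ge\Lambda^C$ makes $m$ exceed any required absolute constant.

**Reduction.** Collect the column probabilities of all memories in one vector $\theta$. Its dimension is at most $S^2A^N\le2^{2\Lambda}$. The rewards are fixed and the kernel is affine in $\theta$. Each coordinate of $\bar\theta$ depends only on $X$ or only on $Y$.

Suppose an algorithm of cost $T$ solves the problem. By Lemma 7, it can be run with $T\Lambda^{O(1)}$ linear queries to $\theta$. By Lemma 6, for every admissible $\theta$ it yields a solution of $z$ with probability at least $3/4$. Since $\log(1/\zeta)=O(\Lambda)$, Lemma 2 gives a two-party protocol with $T\Lambda^{O(1)}$ bits and error at most $1/3$.

By Theorem 3 and Lemma 3, $T\Lambda^{O(1)}=\Omega(2^m)$. Together with (7), this proves the cost bound. Dividing by $3N^2SA$, using $N\le\Lambda$ and enlarging $C$ gives the iteration bound. ∎

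### Proof of Theorem 2

Consider normal-form games with payoffs in $[0,1]$, where each player initially knows only its own payoffs. For some absolute $\varepsilon_2>0$, finding an $\varepsilon_2$-Nash equilibrium has the following bounded-error randomized communication complexity:

- $2^{\Omega(N)}$ for $N$ players with two actions (Babichenko and Rubinstein, 2017);
- $A^{2-o(1)}$ for two players with $A$ actions (Göös and Rubinstein, 2018).

Let $\bar\theta$ be the payoff array divided by two, and put $\varepsilon_1=\zeta=\varepsilon_2/10$. Suppose the rewards of a single-state game are within $\zeta$ of $\bar\theta$. Any $\varepsilon_1$-Nash policy of this game is a $2(\varepsilon_1+2\zeta)$-equilibrium of the original one, and $2(\varepsilon_1+2\zeta)<\varepsilon_2$.

Evaluation queries reveal nothing when $S=1$. Lemma 2 with $k=N$ therefore turns $T$ iterations into a protocol with $O(TN^4A\log A)$ bits. Both claims follow. ∎

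## 7 Conclusions

For $S\ge\Lambda^C$ and $\varepsilon\le\varepsilon_0/\sqrt S$, an actor with an exact critic needs $SA^{N-1}$ iterations in the worst case, up to a power of $\Lambda$. At this accuracy, finding an equilibrium takes essentially as many measurements as identifying the game. No choice of descent direction, step size or timescale changes this.

Three questions are not settled here.

1. For $\varepsilon$ much larger than $\varepsilon_0/\sqrt S$, we have given no matching upper bound on the number of iterations.
2. We obtain the sharp factor $A^{N-1}$ only for $\varepsilon=O(\beta^2/N^2)$. At an accuracy independent of $N$, Theorem 2 gives only $2^{\Omega(N)}$.
3. Our bound does not grow as $\beta\to1$. The dependence on $1/(1-\beta)$ at moderate accuracy remains to be determined.
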